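# The minimal number of false memories in many-state Potts models of semantic memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Potts associative network can be made to retrieve the concepts it was taught and no others. The network has $N$ units with $S$ active states each, and stores $p\simeq\gamma NS^2/(a\ln(S/a))$ random concepts of fixed sparseness $a<1$. We take $S\to\infty$ with $\ln^4(S/a)\le N\le S^{o(1)}$. The weights are arbitrary, symmetric or not, subject to two conditions: no single weight dominates a field, and the concepts are stored with a margin comparable to the largest field fluctuations. Such networks exist for $\gamma<1/2$. We prove that for $\gamma>1/4$ every one of them has at least $S^{(1-1/(4\gamma)-o(1))aN}$ false memories. These are exact fixed points, are retrieved from noisy cues, and share at most two features with any stored concept. A single distribution, built from the concepts alone, supplies them for all the networks. Hebbian networks with uniform inhibition show that the threshold and the exponent are both sharp.

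## I. Introduction

In a featural description of semantic memory, a concept is a combination of values taken by attributes such as shape, color and function. The number of possible combinations is enormous, and very few of them describe anything real. A useful memory must therefore both sustain the combinations it has learned and let the others fall apart.

Kropff and Treves [1] modelled such a memory as a network of Potts units [2], each standing for a cortical module that is either silent or in one of $S$ local states. They addressed the first task, and found that Hebbian weights store of order $NS^2/(a\ln(S/a))$ concepts (see also [3]). We address the second. If the weights may be chosen freely, how few unlearned combinations can the network get away with?

Spurious attractors have mostly been studied one learning rule at a time. Hebbian networks have mixture states [4–6] and exponentially many metastable states [7]. Thresholds, inhibition and graded responses remove some of them [8, 9], and unlearning procedures are designed to remove more [10, 11]. Gardner's theory [12] does range over all weights, as do recent sharp results on linear associative memories [13, 14], but it asks only whether the prescribed patterns can be stored. A recent impossibility result for threshold memories [15] concerns lures that are close to convex combinations of stored items. We know of no earlier result that locates the load above which attractors unrelated to the memories appear for every choice of weights.

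We find this load in the limit of many states per unit, for networks with distributed weights that store the concepts with a margin. It is half the largest load such networks can store. Above it, the false memories are combinations in which every two features, but no three, have been seen together. Such combinations are the familiar spurious cliques of clipped Hebbian networks [16]. Our point is that, once suitably weighted, they are attractors for all the admissible networks.

Section II defines the networks and states the results. Section III derives what storage requires of the fields. Section IV builds the false memories and Section V proves that they are stable. Section VI shows that Hebbian networks attain the bounds.

## II. $S$-state networks with arbitrary weights

A *feature* $f=(i,k)$ is an active state $k\in\{1,\dots,S\}$ of a unit $i$. We identify a configuration $\sigma$ with its set of features, at most one per unit. Two features on different units form a *link*.

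Under the law $P$ the units are independent. Each is silent with probability $1-a$ and takes each active state with probability $\tilde a=a/S$. The concepts $\xi^1,\dots,\xi^p$ are independent samples from $P$. We put

$$n=aN,\qquad L=\ln(1/\tilde a),\qquad p=\left\lceil \frac{\gamma NS^2}{aL}\right\rceil,\qquad \lambda=p\tilde a^2\sim\frac{\gamma n}{L}.$$

Throughout, $a\in(0,1)$ and $\gamma>0$ are fixed, and

$$S\to\infty,\qquad L^4\le N\le S^{o(1)}. \tag{1}$$

Thus $\lambda$ is at least of order $L^3$, and fixed powers of $N$, $L$ and $\lambda$ are $S^{o(1)}$. "With high probability" (w.h.p.) and $\mathbb E$ refer to the draw of the concepts, and $\langle\cdot\rangle$ is the average under $P$. Error terms are uniform over networks and features.

A network consists of real weights $J_{fg}$, zero within a unit, and thresholds $U_f$. They may depend on the concepts in any way. The fields are

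$$h_f(\sigma)=\sum_{g\in\sigma}J_{fg}-U_f .$$

As in [1], a unit is updated to the state with the largest field, the silent state having field zero.

Let $s_f$ be the standard deviation of $h_f$ under $P$. We call the network **distributed** if $s_f>0$ and $|J_{fg}|\le s_f/L$ for all $f,g$. This excludes only weights that exceed the root mean square of their row by a factor of order $\sqrt n/L$.

The largest of $S$ independent fluctuations of size $s_f$ is of order $\sqrt L\,s_f$, and we measure margins on this scale. A configuration $\sigma$ is **$\kappa$-stable** if

$$h_f(\sigma)\ge\kappa\sqrt L\,s_f\quad(f\in\sigma),\qquad h_f(\sigma)\le-\kappa\sqrt L\,s_f\quad(f\notin\sigma). \tag{2}$$

It is then a fixed point.

We ask less than this of the stored concepts. A *violation* is a pair $(\mu,f)$ for which (2) fails at $\sigma=\xi^\mu$, where either $f\in\xi^\mu$ or the unit of $f$ is silent in $\xi^\mu$. The network **stores the concepts with margin $\kappa$** if there are at most $pS^{-\kappa}$ violations. Nothing is required of the losing states of an active unit.

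**Theorem 1.** *Assume (1), and fix $\gamma>1/4$, $0<\kappa\le1/2$ and $0<\delta<1-1/(4\gamma)$. W.h.p. there is a probability distribution $\pi$ on configurations, built from the concepts without reference to any network, with the following properties.*

*(i) Each $\sigma$ in its support has $(1+o(1))n$ features. Any two of them occur together in a stored concept, and no three do. Moreover $\pi(\sigma)\le S^{-(1-1/(4\gamma)-\delta)n}$.*

*(ii) Take any distributed network that stores the concepts with margin $\kappa$. All $\sigma$ outside a set of $\pi$-measure $S^{-\kappa^2/9}$ are $\kappa/2$-stable in it. Each of these $\sigma$ is also retrieved from noisy cues: if every unit is redrawn from $P$ independently with probability $\kappa^2/200$, one parallel update restores $\sigma$ with probability at least $1-S^{-1/2}$.*

*In particular, every such network has at least $\frac12S^{(1-1/(4\gamma)-\delta)n}$ fixed points of the kind described in (i).*

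For the converse we use the covariance rule of [1] with a uniform inhibition $V\ge0$, as in [8]. On links,

$$J_{fg}=\frac{1}{n(1-\tilde a)}\sum_\mu(\mathbf 1_{f\in\xi^\mu}-\tilde a)(\mathbf 1_{g\in\xi^\mu}-\tilde a)-\frac Vn,\qquad U_f=U>0. \tag{3}$$

**Theorem 2.** *Assume (1), and fix $\gamma,U,V$ with $\sqrt{2\gamma}<U+V<1$. W.h.p. the network (3) has the following properties.*

*(i) It is distributed. For small enough fixed $\kappa>0$ it stores the concepts with margin $\kappa$, and all but $pS^{-\kappa}$ of them are $\kappa$-stable.*

*(ii) If $\gamma<1/4$ and $\max(1/3,\sqrt\gamma)<U=V<1/2$, every fixed point lies within a single stored concept, apart from $o(N)$ features. For each fixed $\kappa'>0$, every $\kappa'$-stable configuration differs in $o(N)$ units from a stored concept or from the silent state.*

*(iii) If $1/4\le\gamma<1/2$ and $V=2\gamma$, there are at most $S^{((1-2U)/(4\gamma)+o(1))n}$ fixed points.*

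The exponent in (iii) tends to $1-1/(4\gamma)$ as $U\uparrow1-2\gamma$, so it matches Theorem 1.

## III. Signal-to-noise analysis

### A. Statistics of the concepts

Let $d_f$ be the number of concepts containing $f$, and $c_{fg}$ the number containing both $f$ and $g$. On links put $\omega_{fg}=c_{fg}/\lambda$ and $\epsilon_{fg}=\omega_{fg}-1$. Within a unit put $\epsilon_{fg}=0$. We regard $\epsilon_f=(\epsilon_{fg})_g$ as a vector, with scalar product $(u,v)=\tilde a\sum_gu(g)v(g)$.

A *half-space* is a set of configurations defined by one linear inequality in the feature indicators. A set of $K$ points in $\mathbb R^D$ has at most $2K^D$ subsets cut out by half-spaces [17]. Here $K=(S+1)^N$ and $D=NS$, so there are at most $e^{m/2}$ half-spaces, where $m=N^3S$.

**Lemma 1.** *W.h.p. the following hold.*

*(a) Each concept has $n\pm n^{2/3}$ features, and two concepts share at most four.*

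*(b) For all $f$, $g$ and units $j$,*
$$|d_f/(p\tilde a)-1|\le S^{-1/3},\qquad \Big|\tilde a\sum_l\epsilon_{f,(j,l)}\Big|\le S^{-1/3},\qquad |\epsilon_{fg}|\le3\sqrt{L/\lambda}=O(1/L).$$

*(c) $(\epsilon_f,\epsilon_f)=(1+o(1))L/\gamma$, and $|(\epsilon_f,\epsilon_{f'})|\le S^{-1/3}$ for $f\ne f'$.*

*(d) For every unit $i$ and every half-space $\mathcal H$ that does not involve unit $i$,*
$$P(\mathcal H)\le\frac{N^4}{S}+\frac{2}{(1-a)p}\,\#\{\mu:\xi^\mu_i=0,\ \xi^\mu\in\mathcal H\}.$$

*Proof.* Two concepts share five features with probability at most $(N\tilde a)^5=o(p^{-2})$. The rest of (a) and (b) follows from binomial Chernoff bounds and a union bound. For (d), if $P(\mathcal H)>N^4/S$, the count falls below half its mean with probability at most $\exp(-(1-a)N^4S/8)$. This can be summed over $i$ and $\mathcal H$.

For (c), condition on the states of all concepts at the units of $f$ and $f'$, assuming the bounds in (b) for $d_f$, $d_{f'}$ and $c_{ff'}$. For $g$ on another unit,

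$$\mathbb E[\epsilon_{fg}\epsilon_{f'g}]=\lambda^{-2}c_{ff'}\,\tilde a(1-\tilde a)+O(S^{-2/3}),\qquad c_{ff}=d_f .$$

Hence the conditional mean of $(\epsilon_f,\epsilon_{f'})$ is $(1+o(1))n/\lambda$ if $f=f'$, and at most $S^{-2/3+o(1)}$ in absolute value otherwise.

Replace each $\epsilon$ by $\min(\epsilon,1)$. This changes nothing on the event (b), and changes the mean by less than any power of $1/S$. The sum $\sum_g\epsilon_{fg}\epsilon_{f'g}$ now depends on at most $N(d_f+d_{f'})=S^{1+o(1)}$ independent variables, each of which can change it by $O(1)$. By the bounded differences inequality it is within $S^{0.6}$ of its mean, except with probability $\exp(-S^{0.2-o(1)})$. Multiplying by $\tilde a$ and taking a union bound gives (c). ∎

We work on this event whenever we estimate fields.

### B. Fluctuations of a field

Fix a distributed network and a feature $f$, and write

$$\frac{h_f}{s_f\sqrt L}=X_f-\theta_f,\qquad X_f(\sigma)=\sum_ju_j(\sigma_j),$$

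with $\theta_f$ constant and

$$\langle u_j\rangle=0,\qquad\sum_j\langle u_j^2\rangle=\frac1L,\qquad|u_j|\le2L^{-3/2}.$$

At the unit of $f$ we have $u_j=0$. Set $u(g)=u_j(l)$ for $g=(j,l)$, so that $(u,u)\le1/L$. Define the *signal* that $g$ sends to $f$ as

$$\Delta_f(g)=(u,\epsilon_g).$$

By Lemma 1(c) the vectors $\epsilon_g$ are nearly orthogonal. For any set $B$ of at most 17 features, therefore,

$$\sum_{g\in B}\Delta_f(g)^2\le\frac{1+o(1)}{\gamma}. \tag{4}$$

For a configuration $T$ with at most two features, define the unnormalized product measure

$$Q_T(\sigma)=P(\sigma)\,\mathbf 1_{T\subset\sigma}\prod_{\text{links }\ell\subset\sigma,\ \ell\cap T\ne\emptyset}\omega_\ell .$$

In particular $Q_\emptyset=P$.

**Lemma 2.** *For $|T|\le2$ and bounded $x\ge0$,*
$$Q_T\Big\{\Big|X_f-\sum_{g\in T}\Delta_f(g)\Big|\ge x\Big\}\le S^{-|T|-x^2/2+o(1)}.$$
*For fixed $x>0$ we also have $P\{X_f\ge x\}\ge S^{-x^2/2-o(1)}$.*

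*Proof.* We compute $\sum_\sigma Q_T(\sigma)e^{tLX_f(\sigma)}$ for bounded $t$. The units of $T$ contribute a factor $O(\tilde a^{|T|})$.

Any other unit $j$ contributes $F_j=\langle e^{tLu_j}\Omega_j\rangle$. Here $\Omega_j=\prod_{g\in T}(1+\epsilon_{g,(j,\sigma_j)})$ if the unit is active, and $\Omega_j=1$ if it is silent. Since $Lu_j\to0$ and $\Omega_j\to1$ uniformly,

$$F_j-1=\langle\Omega_j-1\rangle+tL\langle u_j(\Omega_j-1)\rangle+\tfrac12t^2L^2\langle u_j^2\rangle(1+o(1)).$$

Now sum over $j$. The first terms give $o(1)$, by Lemma 1(b,c). The second terms give $tL(\sum_{g\in T}\Delta_f(g)+o(1))$. Indeed, for $T=\{g,g'\}$ the cross term is at most $\max|\epsilon|\,\|u\|\,\|\epsilon_g\|=O(1/L)$, and the omitted units contribute $o(1)$ to the signals. The third terms give at most $\frac12t^2L(1+o(1))$. Using $F_j\le e^{F_j-1}$ and $t=\pm x$ proves the upper bound.

For $T=\emptyset$ we have $\max_j|F_j-1|\to0$, so $L^{-1}\ln\langle e^{tLX_f}\rangle\to t^2/2$ for every $t$, along any sequence of networks. The Gärtner–Ellis theorem [18] gives the lower bound. ∎

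### C. What storage requires

Suppose the network stores the concepts with margin $\kappa\le1/2$. Let $pv_f$ be the number of violations at $f$, so that $\sum_fv_f\le S^{-\kappa}$. Call $f$ *regular* if $v_f\le S^{-1-\kappa/2}$. At most $S^{1-\kappa/2}$ features are irregular.

**Lemma 3.** *Every feature satisfies $\theta_f>\kappa$ and*
$$P\{X_f>\theta_f-\kappa\}\le S^{-1+o(1)}+\frac{2v_f}{1-a}. \tag{5}$$
*Every regular feature satisfies*
$$\theta_f\ge\sqrt2+\kappa-o(1),\qquad\Delta_f(f)\ge\theta_f+\kappa-o(1). \tag{6}$$
*If $\gamma>1/4$ and $f$ is regular, then $\theta_f<2$ and $\Delta_f(g)\le\sqrt2$ for all $g\ne f$. Moreover, at most 16 features $g$ have $\Delta_f(g)>1/2$.*

*Proof.* Eq. (5) is Lemma 1(d). Its right side is at most $S^{-\kappa+o(1)}$ for every $f$, and $S^{-1+o(1)}$ for regular $f$. Comparison with the lower bound in Lemma 2 gives $\theta_f>\kappa$ and the first part of (6).

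By Lemma 1(b), the mean of $X_f$ over the concepts containing $f$ is $\Delta_f(f)+O(NS^{-1/3})$. If $f$ is regular, all but a fraction $O(S^{-\kappa/2})$ of these concepts have $X_f\ge\theta_f+\kappa$. Since $|X_f|\le N$ always, the second part of (6) follows.

The last statements follow from (4) and (6). In particular, $\Delta_f(g)^2\le1/\gamma-2+o(1)<2$ for $g\neq f$. ∎

Eqs. (4) and (6) also show that no such network exists for $\gamma\ge1/2$. This is the usual sparse-coding capacity [12, 19].

## IV. An ensemble of unlearned concepts

### A. Construction

Let $\gamma>1/4$ and $b=1/(4\gamma)+\delta/2<1$. For a configuration $R$ put $\Lambda(R)=\prod_{\ell\subset R}\omega_\ell$, the product running over links. Call $\sigma$ *admissible* if

1. it has $n\pm n^{2/3}$ features;
2. it shares at most two features with each concept;
3. $\Lambda(R)\le S^{b|R|}$ for every $R\subset\sigma$;
4. $\omega_\ell\le2$ for its links, and $d_f\le(1+S^{-1/3})p\tilde a$ for its features.

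Let $\rho_0(\sigma)=P(\sigma)\Lambda(\sigma)$ for admissible $\sigma$, and $\rho_0(\sigma)=0$ otherwise. Obtain $\rho$ from $\rho_0$ by discarding every $\sigma$ that contains some $T$ with $1\le|T|\le4$ and $\rho_0\{\tau:T\subset\tau\}>N^5\tilde a^{|T|}$. By construction,

$$\rho\{\sigma:T\subset\sigma\}\le S^{-|T|+o(1)}\qquad(1\le|T|\le4). \tag{7}$$

**Lemma 4.** *The total mass of $\rho$ tends to 1 in probability.*

*Proof.* We use a truncated second moment, as for cliques in random graphs [20]. Let $Z$ be the total mass of $\rho_0$.

*First moment.* Fix $\sigma$ satisfying condition 1, with $M$ links. Under condition 2, $\prod_{\ell\subset\sigma}c_\ell$ counts the injective assignments, to each link, of a concept containing it. Hence

$$\mathbb E[\Lambda(\sigma)\mathbf 1_{\rm adm}]=\frac{p(p-1)\cdots(p-M+1)}{p^M}\,\mathbb P_\sigma(\sigma\text{ admissible}).$$

Under $\mathbb P_\sigma$, $M$ of the concepts are conditioned to contain one prescribed link each, and the others are free. The prefactor tends to 1.

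Condition 2 fails with probability at most $MN\tilde a+p(N\tilde a)^3=o(1)$. When it holds, $c_\ell=1+k_\ell$, where $k_\ell$ counts the free concepts that meet $\sigma$ exactly in $\ell$. The $k_\ell$ are cells of a multinomial, with means $\lambda(1-S^{-1+o(1)})$. Condition 4 then holds with probability $1-o(1)$, by Chernoff bounds.

For $0<s<1$ and $x\ge0$,
$$x^s\le1+s(x-1)-\tfrac12s(1-s)(x-1)^2+C_s|x-1|^3.$$
For $x=(1+k_\ell)/\lambda$ this gives $\mathbb Ex^s\le\exp\{(s(1+s)+o(1))/(2\lambda)\}$. Multinomial cells are negatively associated [21], so the mean of a product of nonnegative increasing functions of distinct cells is at most the product of the means.

For $|R|=r$ we have $\binom r2/(2\lambda)\le rL(1+o(1))/(4\gamma)$. By Markov's inequality, condition 2 holds and condition 3 fails at $R$ with probability at most

$$S^{-rs\,[\,b-(1+s)/(4\gamma)-o(1)\,]}.$$

The bracket is positive for small $s$. There are at most $N^r$ sets $R$ of size $r$, so the sum over $r\ge1$ is $o(1)$. Since $P$ satisfies condition 1 with probability $1-o(1)$, we obtain $\mathbb EZ\to1$.

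*Second moment.* Let $\mathcal F_\sigma$ be generated by the sets $\xi^\mu\cap\sigma$. It determines $\rho_0(\sigma)$. Suppose $\sigma$ is admissible, and let $\tau$ be a configuration with $\tau\cap\sigma=R$.

Given $\mathcal F_\sigma$, all entries of all concepts are independent, and a concept contains a given feature outside $\sigma$ with probability at most $\tilde a/(1-\tilde a)$. By condition 4, each link of $\tau$ not inside $R$ therefore lies in at most $\lambda(1+3S^{-1/3})$ concepts on average. If $\tau$ is admissible, distinct links lie in distinct concepts. Counting injective assignments gives

$$\mathbb E[\Lambda(\tau)\mathbf 1_{\tau\ \rm adm}\mid\mathcal F_\sigma]\le(1+3S^{-1/3})^{N^2}\Lambda(R)=(1+o(1))\Lambda(R).$$

Thus, for $T\subset\sigma$,

$$\mathbb E[\rho_0\{\tau:T\subset\tau\}\mid\mathcal F_\sigma]\le(1+o(1))\sum_{T\subset R\subset\sigma}\tilde a^{|R|}\Lambda(R).$$

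Use $\Lambda(R)\le2^{|R|^2}$ for $|R|\le5/(1-b)$, and condition 3 for larger $R$. The sum is $1+o(1)$ for $T=\emptyset$, and $O(\tilde a^{|T|})$ for $|T|\le4$.

The first estimate gives $\mathbb EZ^2\le1+o(1)$, so $Z\to1$ in probability. The second, with Markov's inequality and at most $N^4$ choices of $T\subset\sigma$, shows that the expected discarded mass is $O(1/N)$. ∎

We let $\pi$ be $\rho$ normalized. Since $\rho(\sigma)\le\tilde a^{|\sigma|}S^{b|\sigma|}$, Theorem 1(i) follows.

### B. Averages over the ensemble

The fields of a network depend on the same concepts as $\rho$, so they cannot be treated as independent of it. However, a single half-space is specified by $S^{1+o(1)}$ bits, while there are $S^{2+o(1)}$ concepts. The next lemma shows that a half-space can exploit only a few of them.

Its proof is the deletion method of Rödl, Janson and Ruciński [22, 23], applied to all half-spaces at once. Trading a short description for a small set of exceptional inputs is also the idea of Unruh's presampling [24].

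**Lemma 5.** *W.h.p., for every $T$ with $|T|\le2$ and every half-space $\mathcal H$, there is a set $\mathcal D$ of at most $S^{1+o(1)}$ links such that*
$$\rho\{\sigma\in\mathcal H:\ T\subset\sigma,\ \sigma\setminus T\text{ contains no link of }\mathcal D\}\le3Q_T(\mathcal H). \tag{8}$$
*Consequently,*
$$\rho\{\sigma\in\mathcal H:T\subset\sigma\}\le3Q_T(\mathcal H)+S^{-|T|-1+o(1)}. \tag{9}$$

*Proof.* Fix $T$ and $\mathcal H$, and condition on the concepts that meet $T$. This fixes $Q_T$, and we may assume $Q_T(\mathcal H)>0$. The remaining concepts are independent, and have law $P$ away from the units of $T$.

A *diagram* is a configuration $\sigma\in\mathcal H$ containing $T$, together with an injective assignment of indices of remaining concepts to the links of $\sigma\setminus T$. If there are $M'$ such links, its weight is $Q_T(\sigma)\lambda^{-M'}$. It is *realized* if each assigned concept contains its link, which has probability $\tilde a^{2M'}$. The expected total weight of realized diagrams is therefore at most $Q_T(\mathcal H)$.

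Diagrams with disjoint index sets are realized independently. Let $Y$ be the sum, over ordered $m$-tuples of realized diagrams with pairwise disjoint index sets, of the product of their weights. Then $\mathbb EY\le Q_T(\mathcal H)^m$. Hence $Y\le(3Q_T(\mathcal H))^m$, except with probability $3^{-m}$. As there are at most $e^{m/2}$ half-spaces, w.h.p. this holds for all $T$ and $\mathcal H$.

There is then a set $I$ of at most $mN^2$ indices such that the realized diagrams avoiding $I$ have total weight at most $3Q_T(\mathcal H)$. Otherwise, choosing the $m$ diagrams one after another would give $Y>(3Q_T(\mathcal H))^m$. Let $\mathcal D$ consist of the links contained in the concepts indexed by $I$. There are at most $mN^4=S^{1+o(1)}$ of them.

Let $\sigma$ be an admissible configuration in the event of (8). By condition 2, the concepts containing the links of $\sigma\setminus T$ are distinct and do not meet $T$. None is indexed by $I$. So $P(\sigma)\Lambda(\sigma)$ is the total weight of the realized diagrams on $\sigma$, all of which avoid $I$. This proves (8).

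For (9), apply (7) to $T\cup\ell$ for each $\ell\in\mathcal D$ disjoint from $T$. ∎

## V. Stability of the unlearned concepts

We now prove Theorem 1(ii). Work on the events of Lemmas 1, 4 and 5, and fix a distributed network that stores the concepts with margin $\kappa$. We bound the $\rho$-mass of the configurations on which something goes wrong.

### A. Irregular features

For any $f$, Eqs. (5), (7) and (9) give

$$\rho\{f\in\sigma\text{ or }X_f>\theta_f-\kappa\}\le S^{-1+o(1)}+O(v_f).$$

The sum over irregular $f$ is at most $S^{-\kappa/2+o(1)}$. Outside this mass, every irregular feature is absent and has the required margin.

### B. Features that must stay on

Let $f$ be regular. Apply (9) with $T=\{f\}$. By (6) and Lemma 2,

$$\rho\{f\in\sigma,\ X_f<\theta_f+\kappa/2\}\le S^{-1-\kappa^2/8+o(1)}. \tag{10}$$

### C. Features that must stay off

Let $f$ be regular, and put $\mathcal H=\{X_f>\theta_f-\kappa/2\}$. On $\mathcal H$ we have $X_f\ge\sqrt2+\kappa/2-o(1)$. There are $NS$ features to control, so the error term of (9) with $T=\emptyset$ is slightly too large. We remove it by applying Lemma 5 twice.

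Let $B=\{g\ne f:\Delta_f(g)>1/2\}$. By Lemma 3, $|B|\le16$ and $\Delta_f(g)\le\sqrt2$ on $B$. Eq. (9) and Lemma 2 give

$$\rho\{\sigma\in\mathcal H,\ g\in\sigma\}\le S^{-1-\kappa^2/8+o(1)}\qquad(g\in B).$$

It remains to consider the configurations disjoint from $B\cup\{f\}$. Take $\mathcal D$ from Lemma 5 with $T=\emptyset$. Those configurations in $\mathcal H$ that contain no link of $\mathcal D$ have mass at most

$$3P(\mathcal H)\le S^{-(\sqrt2+\kappa/2)^2/2+o(1)}\le S^{-1-\kappa/2}.$$

Each of the others contains a link $\ell\in\mathcal D$ disjoint from $B\cup\{f\}$. The two signals of such a link add up to at most 1. Since $(\sqrt2-1)^2/2>1/12$, Eq. (9) with $T=\ell$ and Lemma 2 give

$$\rho\{\sigma\in\mathcal H,\ \ell\subset\sigma\}\le S^{-2-1/12}.$$

Summing over the $S^{1+o(1)}$ links of $\mathcal D$, and using $\kappa\le1/2$, we obtain

$$\rho\{f\notin\sigma,\ X_f>\theta_f-\kappa/2\}\le S^{-1-\kappa^2/8+o(1)}. \tag{11}$$

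Adding (10) and (11) over $f$, and including the irregular features, shows that $\sigma$ is $\kappa/2$-stable outside a mass $S^{-\kappa^2/8+o(1)}$.

### D. Noisy cues

For each $f$ consider the half-space $\mathcal H'=\{\sum_ju_j(\sigma_j)^2>2/L\}$. Under $Q_T$ normalized, with $|T|\le2$, the terms of this sum are independent and at most $4L^{-3}$. Their total mean is at most $(1+o(1))/L$. A Chernoff bound gives $Q_T(\mathcal H')\le e^{-cL^2}$ for some $c>0$.

Apply (8) with $T=\emptyset$, and then (9) to each link of $\mathcal D$. This gives $\rho(\mathcal H')\le S^{-2+o(1)}$. We discard these half-spaces for all $f$. After normalization, the total discarded mass is below $S^{-\kappa^2/9}$.

Let $\sigma$ be any remaining configuration, and redraw each unit with probability $\eta=\kappa^2/200$. The new value of $X_f$ is a sum of independent terms of size $O(L^{-3/2})$. Its mean is $(1-\eta)X_f(\sigma)$ and its variance is at most $3\eta/L$. By Bernstein's inequality it lies within $\kappa/4$ of its mean, except with probability

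$$2\exp\{-(1-o(1))\kappa^2L/(96\eta)\}\le S^{-2}.$$

If $f\notin\sigma$, the mean is at most $\theta_f-\kappa/2$, because $\theta_f>\kappa$. If $f\in\sigma$, then $f$ is regular and $\theta_f<2$, so the mean is at least $\theta_f+\kappa/2-3\eta$. All $NS$ fields therefore keep their signs, except with probability $N/S\le S^{-1/2}$, and one parallel update restores $\sigma$. This completes the proof of Theorem 1. ∎

## VI. Hebbian networks

Theorem 2 follows from first moment estimates in the style of Newman [25]. On the event of Lemma 1, the weights (3) satisfy

$$J_{fg}=\frac{c_{fg}-\lambda-V}{n}+O(S^{-1/4})$$

on links. Lemma 1(b,c) gives $s_f^2=(1+o(1))\gamma/L$ and $|J_{fg}|=O(n^{-1/2})=O(L^{-2})$. The network is thus distributed.

### A. The noise

Let $A$ and $B$ be configurations. Let $K$ be the number of ordered pairs in $A\times B$ that are links, and $\psi(\xi)$ the number of these contained in $\xi$. Call $\xi$ *heavy* if it meets $A\cup B$ in more than $N/L$ features, and *light* otherwise. Two concepts share at most four features and $|A\cup B|\le2N$, so fewer than $3L$ concepts are heavy.

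For a set $C$ of fewer than $3L$ indices, define

$$\Xi_C(A,B)=\frac1n\Big(\sum_{\mu\notin C}\psi(\xi^\mu)\mathbf 1_{\xi^\mu\ \rm light}-\lambda K\Big),\qquad v=\frac{|A||B|+|A\cap B|^2}{n^2}.$$

For fixed $A,B,C$ and bounded $t$,

$$\ln\mathbb E\,e^{tL\,\Xi_C(A,B)}\le\tfrac12t^2\gamma\,v\,nL\,(1+o(1))+o(1). \tag{12}$$

To prove this, put $\beta=tL/n$ and split according to $r=|\xi\cap(A\cup B)|$. If $r\le1$, then $\psi=0$. If $3\le r\le N/L$, then $|\beta|\psi\le|\beta|r^2=O(r)$, so these cases contribute at most $p\sum_{r\ge3}(O(N\tilde a))^r=o(1)$.

The case $r=2$ contributes at most $\lambda\sum_\ell(e^{\beta w_\ell}-1)+o(1)$, where $w_\ell\in\{0,1,2\}$ is the number of ways in which the link $\ell$ occurs in $A\times B$. Since $\sum w_\ell=K$, $\sum w_\ell^2\le vn^2$ and $\beta\to0$, Eq. (12) follows.

Now condition on the concepts in $C$, and let $yn$ be the number of features of $A\cup B$ outside all of them. There are at most

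$$(3L+3)^{2N}S^{yn}=e^{nL(y+o(1))} \tag{13}$$

pairs $(A,B)$ with a given $y$, and $e^{O(L^2)}$ choices of $C$. For fixed $\varepsilon>0$, Eq. (12) bounds the probability that $|\Xi_C|>n\sqrt{2\gamma(y+\varepsilon)(v+\varepsilon)}$ by $e^{-nL(y+\varepsilon-o(1))}$. Hence, w.h.p. and uniformly,

$$|\Xi_C(A,B)|\le n\big(\sqrt{2\gamma yv}+o(1)\big). \tag{14}$$

Finally, write $q=|\sigma|/n$ and $m_\mu=|\sigma\cap\xi^\mu|/n$. If $C$ indexes the concepts that are heavy for $A\cup\sigma$, then

$$\sum_{f\in A}h_f(\sigma)=\sum_{\mu\in C}|A\cap\xi^\mu|\,m_\mu-|A|(U+Vq)+\Xi_C(A,\sigma)+o(N). \tag{15}$$

### B. Storage

By Lemma 1(a),

$$h_f(\xi^\mu)=\mathbf 1_{f\in\xi^\mu}-U-V+\Xi_{\{\mu\}}(\{f\},\xi^\mu)+o(1).$$

Given $\xi^\mu$ of size $n\pm n^{2/3}$, Eq. (12) shows that the noise term exceeds $x$ in absolute value with probability at most $S^{-x^2/(2\gamma)+o(1)}$. Also $\sqrt L\,s_f<1$. On the event of Lemma 1, the expected number of failures of (2) per concept is thus at most

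$$S^{1-(U+V-\kappa)^2/(2\gamma)+o(1)}+S^{-(1-U-V-\kappa)^2/(2\gamma)+o(1)}.$$

This is $o(S^{-\kappa})$ for small $\kappa$. Markov's inequality proves Theorem 2(i).

### C. Fixed points

Let $\sigma$ be a fixed point, so that $h_f(\sigma)\ge0$ for $f\in\sigma$. Let $C$ index the concepts that are heavy for $\sigma$. Let $A_0$ be the part of $\sigma$ outside all of them, with $|A_0|=yn$. Then (15) gives

$$\Xi_C(A_0,\sigma)\ge n\big(y(U+Vq)-o(1)\big),\qquad v=yq+y^2\le2yq. \tag{16}$$

*Proof of Theorem 2(ii).* By (14) and (16), $yU(1+q)\le2y\sqrt{\gamma q}+o(1)$. Since $U>\sqrt\gamma$ and $2\sqrt q\le1+q$, this forces $y=o(1)$. The noise in (15) is therefore $o(N)$ for every $A\subset\sigma$.

Let $\mu$ have the largest overlap with $\sigma$, and take $A=\sigma\setminus\xi^\mu$. Every other overlap is at most $\min(1,q/2)+o(1)$, so

$$0\le|A|\big(\min(1,q/2)-U(1+q)\big)+o(N).$$

The bracket is at most $1-3U<0$. Hence $|A|=o(N)$, which is the first claim.

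Next apply (14) and (15) to $A=\sigma\cap\xi^\mu$ and to $A=\xi^\mu\setminus\sigma$. In both cases the sum of the fields is $|A|(m_\mu-U(1+q))+o(N)$. If $\sigma$ is $\kappa'$-stable, the fields on these two sets are bounded away from zero with opposite signs. One of the sets therefore has size $o(N)$, which is the second claim.

*Proof of Theorem 2(iii).* Put $q_0=(1-2U)/(4\gamma)>0$. At most $2^NS^{q_0n}$ configurations have $q\le q_0$.

For larger $q$, apply (12) to (16) with $t=(U+Vq)/(2\gamma q)$, and use the count (13). For given $C$, $q$ and $y$, the expected number of configurations satisfying (16) is at most

$$\exp\Big\{nL\Big[\frac yq\Big(q-\frac{(U+2\gamma q)^2}{4\gamma}\Big)+o(1)\Big]\Big\}.$$

The inner bracket has maximum $q_0$, and $y\le q$. Summing over $C$, $q$ and $y$ and applying Markov's inequality completes the proof. ∎

## VII. Discussion

In the limit (1), distributed networks that store random concepts with a margin have two capacities. The concepts can be stored up to $p\simeq NS^2/(2a\ln(S/a))$. They can be stored without false memories only up to

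$$p\simeq\frac{NS^2}{4a\ln(S/a)}.$$

The same expression appears in [1] as an estimate of a different quantity, the retrieval capacity of the Hebbian network at $U=1/2$. Here it is a limit that no learning or unlearning procedure can pass while remaining in the class. Between the two loads, the smallest achievable number of false memories has exponent $1-1/(4\gamma)$, and Hebbian learning with inhibition comes arbitrarily close to it.

The factor of two has a simple origin. Making one link look familiar costs about $1/(2\lambda)$ in relative entropy. A feature is recognized through $n$ links, which must carry more information than the $\ln S$ needed to single it out. A whole configuration has only $n^2/2$ links, because each link serves both its ends. Once $n^2/(4\lambda)<n\ln S$, there are unlearned configurations in which every feature receives its usual support. The symmetry responsible is that of the co-occurrence counts, so making the weights asymmetric does not help.

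Since $\pi$ does not depend on the network, differently trained networks in the class make largely the same mistakes. Any $S^{\kappa^2/10}$ of them have exponentially many false memories in common. In this model, agreement between such memories is no evidence that a concept was ever learned.

Our proof needs $N$ to be small compared with $S$, so that a false memory draws on a small fraction of the concepts. It does not cover the order of limits in [1], where $N\to\infty$ first. It also uses the margin and the bound on individual weights, and we do not know whether either can be removed. Finally, the false memories attract nearby cues, but we have not determined whether the dynamics reaches them from unrelated ones.
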